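# Tight Bounds for Deterministic Non-clairvoyant Scheduling with Finitely Many States per Job

Claude

*Autonomous unpublished manuscript*

**Abstract.** EQUI remembers nothing about individual jobs and is constant competitive for total flow-time only above speed 2. LAPS remembers their arrival order and needs only speed $1+\epsilon$. We study what lies between them on a single machine. A *$K$-pool scheduler* is a deterministic non-clairvoyant algorithm that keeps one of $K$ states with each job and treats jobs in the same state alike. Subject to this rule, it may use the entire history.

1. At speed $1+\epsilon$, for fixed $0<\epsilon<1$, the best ratio for total flow-time with a known bound $N$ on the number of pending jobs is $\Theta\big(N^{(1-\epsilon)/(1+(K-1)\epsilon)}\big)$, uniformly in $K$. Thus no finite $K$ lowers the speed threshold 2, and $\Theta(\log N)$ states are necessary and sufficient for a constant ratio.
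2. For weighted flow-time plus energy with power $s^\alpha$, $\alpha>1$, every $K$-pool scheduler has ratio at least $(2-1/\alpha)^\alpha$, and a memoryless algorithm achieves $(2-1/\alpha)^\alpha+\alpha$. So for large $\alpha$, the bound $2^\alpha$ of Nguyen (ESA 2013) can be improved by a factor tending to $\sqrt e$, and no finite $K$ gives more.
3. The speed threshold and the energy lower bound persist if pools may be split, provided that the scheduler cannot identify jobs within a pool and the adversary chooses which ones move.

## 1 Introduction

Jobs arrive over time at a machine that may preempt them. A *non-clairvoyant* scheduler learns the size of a job only when the job completes. Its goal is to minimize the total *flow-time*, the sum over all jobs of the time from release to completion. No such scheduler is constant competitive at unit speed [10]. One therefore gives it a faster machine than the optimum [9], or lets it choose its speed $s$ and pay for energy at rate $s^\alpha$.

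Two algorithms are central to this problem. EQUI divides the machine equally among the pending jobs. It is constant competitive at every speed above 2 [6]. LAPS divides the machine among a fraction of them, namely the latest arrivals. It is *scalable*: a suitable fraction makes it constant competitive at speed $1+\epsilon$ [7].

Nguyen [11] analyzed both algorithms by Lagrangian duality, and used the analysis to explain why one passes from the first to the second. He also stated a ratio of $2^\alpha$ for a memoryless, speed-scaled version of EQUI [11, Theorem 3]. For unit weights, speed-scaled LAPS has a ratio polynomial in $\alpha$ [3].

These results suggest that a little memory could go a long way. At any moment, LAPS separates the jobs into just two classes, recent and old. One might hope that a bit or two per job, updated with care, would lower both the speed 2 and the base of $2^\alpha$. We show that for deterministic algorithms that treat jobs with the same bits alike, no fixed number of bits does either.

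### 1.1 Approach and Contributions

We call the jobs that share a state a *pool*. EQUI is defeated by a stream of ever smaller jobs, and a scheduler with several pools can escape by separating new jobs from old ones. Our adversary prevents this. Whenever it needs the next jobs of its stream, it runs further streams on a much shorter time scale. If the scheduler keeps these away from the old jobs, it must handle them with one pool fewer. If it lets them join the old jobs, some of them are declared to be the next jobs of the long stream. This is possible because their sizes are still undetermined.

The construction gives the following results.

1. In Section 4 we determine the optimal ratio of $K$-pool schedulers at speed $1+\epsilon<2$, in terms of a given bound $N$ on the number of pending jobs. It is $\Theta(N^{e_K})$, where
$$e_K=\frac{1-\epsilon}{1+(K-1)\epsilon}$$
and the constants depend only on $\epsilon$. For instances with at most $n$ jobs, $\Theta(\log n)$ pools are necessary and sufficient for a constant ratio.
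2. In Section 5 we determine the optimal ratio of $K$-pool schedulers for weighted flow-time plus energy, up to an additive $\alpha$. For every $K$ it lies between $(2-1/\alpha)^\alpha$ and $(2-1/\alpha)^\alpha+\alpha$. The lower bound uses unit weights and allows any deterministic speed policy. The upper bound is memoryless.
3. In Section 6 we let the scheduler move single jobs out of a pool, with the adversary choosing among jobs that the scheduler cannot tell apart. The energy lower bound is unchanged, and a constant ratio below speed 2 still needs $\Omega(\log n/\log\log n)$ pools.

### 1.2 Related Work

Streams of shrinking jobs are the classical bad instances for EQUI [10, 9, 6]. In particular, Kalyanasundaram and Pruhs [9] proved a lower bound of $\Omega(n^{1-\epsilon})$ for EQUI at speed $1+\epsilon$. This corresponds to $K=1$, and such a stream is our building block. Recursion over time scales also appears in the lower bound of Bansal and Chan [2] for weighted flow-time. We know of no earlier trade-off between the number of states per job and the competitive ratio.

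For flow-time plus energy, Chan et al. [3] proved an upper bound of $O(\alpha^2/\log\alpha)$ for LAPS. They also proved a lower bound of $\Omega(\alpha^{1/3-\epsilon})$ for all deterministic non-clairvoyant algorithms. For weighted jobs, a memoryless $O(3^\alpha)$-competitive algorithm was given in [4], and the bound was improved in [11]. For unit weights, Andrew, Lin and Wierman [1] showed that EQUI, with power equal to the number of pending jobs, is $\max\{4\alpha-2,\,2(2-1/\alpha)^\alpha\}$-competitive. The quantity $(2-1/\alpha)^\alpha$ thus already occurs in their upper bound. We show that it is a lower bound for every finite number of pools.

Our upper bounds use potentials of the type introduced by Edmonds and Pruhs [7]. The one in Section 5.2 is a weighted form of the potential in [1], applied to a different speed. The geometrically growing pools of Section 4.2 resemble the buckets used for sliding windows [5].

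## 2 Preliminaries

Jobs have unit weight except in Section 5.2. A job is *pending* from its release until its completion. We write $N(t)$ for the number of pending jobs and $q_j(t)$ for the remaining work of job $j$. The total flow-time is $\mathcal F=\int N(t)\,dt$. Stars denote the same quantities in the offline schedule used for comparison, and OPT is the optimal cost.

A *$K$-pool scheduler* is a deterministic non-clairvoyant scheduler that obeys three rules.

- It gives each arriving job a state in $\{1,\dots,K\}$. Jobs that arrive together may get different states.
- Jobs in the same state are processed at the same rate, or in proportion to their weights if weights differ.
- At any time it may update all states by a map $\{1,\dots,K\}\to\{1,\dots,K\}$. Pools can thus be renamed or merged.

All of its choices may depend on the whole history, including the clock. Our lower bounds in Sections 4 and 5 use only two facts: there are at most $K$ pools, and jobs that share a pool stay together and progress equally until they complete.

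An algorithm is *memoryless* if the rate of a job depends only on its weight and on the multiset of pending weights. On unit weights, such an algorithm is a 1-pool scheduler.

## 3 The Adversary

**Parameters.** Choose an integer $m\ge2$, positive numbers $g_1,\dots,g_m$ with sum 1, and reals $0<\tau\le1$ and $L\ge1$. Choose also integers $h\ge1$ and $\lambda\ge3(L+3)/\tau$. We take $h=1$ until Section 6. Put
$$\rho=\sum_{i=1}^m ig_i,\qquad h_\ell=h\lambda^{\ell-1},\qquad T_\ell=(3m\lambda)^{1-\ell},\qquad u_\ell=h_\ell T_\ell,$$
$$Z=\rho h_K/\tau,\qquad n_0=(9m)^KKh_K,\qquad \zeta=1/(2n_0^2).$$
Then
$$u_{\ell+1}=\frac{u_\ell}{3m}\qquad\text{and}\qquad 9m(L+3)T_{\ell+1}\le\tau T_\ell. \tag{1}$$

Jobs are released with undetermined sizes. To *retire* a job is to fix its size at $\zeta$ plus the work it has received so far. No job completes before it is retired. Since the scheduler is deterministic and non-clairvoyant, it repeats the same run on the resulting instance.

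**Strategy.** The adversary keeps a stack of open *rounds* $A_1,\dots,A_d$, with $d\le K$. Round $A_\ell$ has *level* $\ell$ and is a *child* of $A_{\ell-1}$. It owns a *group* $G_\ell$ of unretired jobs, all in one pool. The groups are disjoint.

A group of level $\ell$ grows by *batches* of $h_\ell$ jobs. *Stage* $i$ of the round begins when batch $i$ joins, and ends when the next batch joins or the group is dissolved. To *close* the round, the adversary retires any jobs left in its group and then waits for time $LT_\ell$. This wait is the round's *rest*.

The adversary begins with Step 3 and $d=0$. It then repeatedly performs the first applicable step, until the stack is empty.

1. If $A_d$ has had $m$ stages, or has paused for total time $\tau T_d$, close it as *won*. Otherwise, if it has had $9m$ children, close it as *expired*.
2. If more than $Z$ jobs are pending, $A_d$ *pauses*. The pause ends when at most $Z$ jobs are pending or the pauses of $A_d$ total $\tau T_d$.
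3. Let $h'=h_{\min\{d+1,K\}}$ and release $Kh'$ jobs. Let $G_{d+1}$ consist of $h'$ of them that lie in one pool, and retire the others.
   - **(a)** Suppose that $G_\ell$ and $G_{\ell'}$ share a pool for some $\ell<\ell'\le d+1$. Transfer $h_\ell$ jobs from $G_{\ell'}$ to $G_\ell$ as its next batch, say batch $i$. Retire all other jobs of $G_{\ell+1},\dots,G_{d+1}$. Close $A_d,\dots,A_{\ell+1}$, in this order, as *cut*. Then wait for time $g_iT_\ell$.
   - **(b)** Otherwise $d+1\le K$. Open $A_{d+1}$ with first batch $G_{d+1}$, and wait for time $g_1T_{d+1}$.

The final wait in Step 3 is the *slot* of the stage just begun. All slots, pauses and rests are disjoint. The *value* of a level-$\ell$ round is $u_\ell$, and $U\ge u_1\geq1$ denotes the total value of all rounds.

**Lemma 1.** *The following hold.*

*(i) At most $n_0$ jobs are released, and at most $Z+Kh_K$ are pending at any time.*

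*(ii) A level-$\ell$ round, including its rest, spans time at most $(L+3)T_\ell$. Its stage $i$ lasts $g_iT_\ell+\omega_i$, where $\omega_i\ge0$ and $\sum_i\omega_i\le2\tau T_\ell$.*

*(iii) The scheduler has flow-time $\mathcal F\ge\rho U/3$.*

*Proof.* (i) A round opens a child only if it has had fewer than $m$ stages and fewer than $9m$ children. Hence it has at most $m$ stages and $9m$ children. Each execution of Step 3 begins a stage, so there are at most $(9m)^K$ executions. Each releases at most $Kh_K$ jobs, at a time when at most $Z$ are pending. A pause is followed by Step 1 or Step 3, so the process ends.

(ii) Use induction downwards on $\ell$. The span of a round consists of its slots, its pauses, the spans of its children, and its rest. By (1), these take at most $T_\ell$, $\tau T_\ell$, $\tau T_\ell$ and $LT_\ell$, respectively. Only the second and third contribute to the $\omega_i$.

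(iii) A round has at most $m$ cut children: at most one for each stage after the first, and one when the round itself is cut. By (1), cut rounds have total value at most $U/3$. The children of an expired round have three times its value, so expired rounds also have total value at most $U/3$. Won rounds therefore have value at least $U/3$.

If a won round has $m$ stages, the flow-time accrued in its slots is at least $\sum_i ih_\ell g_iT_\ell=\rho u_\ell$. Otherwise the flow-time accrued in its pauses is at least $Z\tau T_\ell\ge\rho u_\ell$. Sum over the won rounds. □

**Reference Schedule.** The size of a job is $\zeta$ plus the work it received in the rounds to which it belonged. For a given round, let $S_i$ be the work received by its group in stage $i$, and let $S=\sum_iS_i$. Stages that do not occur have $S_i=0$.

Some of this work will be declared *deferred*. Let $B_j$ be the non-deferred work of batch $j$ in the round. In stage $i$ the group consists of $i$ equal batches in one pool, so
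$$B_j\le\sum_{i=j}^m \frac{S_i}{i}. \tag{2}$$

The *reference schedule* performs the work $B_j$ at constant speed in slot $j$. It performs the deferred work at constant speed in the round's rest. When a job has only its last $\zeta$ units left, we insert an interval of length $\zeta$ that completes it at unit speed, and shift the remaining schedule.

**Lemma 2.** *Suppose that the deferred work of each level-$\ell$ round belongs to at most $bh_\ell$ jobs. Then the flow-time of the reference schedule, plus the energy of the inserted intervals, is at most $(b+1)(L+3)U$.*

*Proof.* The insertions cost at most $n_0^2\zeta+n_0\zeta\le U$. We now ignore them and charge each job to the last round it joins. A job that joins no round costs nothing more.

Consider a level-$\ell$ round. A job in batch $j$ was released at the start of slot $j$, or during the span of a child that ends when this slot starts. Its work from earlier rounds is finished by then. By (1), the time spent by these jobs before their slots is at most
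$$mh_\ell(L+3)T_{\ell+1}\le u_\ell.$$
The time they spend in their slots is at most $\sum_jh_\ell g_jT_\ell=u_\ell$. Only jobs with deferred work stay longer, for a total of at most $bh_\ell(L+3)T_\ell$. Altogether the cost is at most $(3+b(L+3))U$. □

## 4 Total Flow-Time with Resource Augmentation

**The Problem.** The scheduler has speed $s=1+\epsilon$, where $0<\epsilon<1$, and the optimum has speed 1. Constants in this section depend only on $\epsilon$.

### 4.1 Lower Bound

**Lemma 3.** *For every $m\ge2$, one can choose $g_j=\Theta(j^{-s})$ with sum 1, and $\tau=\Theta(m^{-\epsilon})$ with $\tau\le1$, so that*
$$g_j=s\sum_{i=j}^m\frac{g_i}{i}+\frac{2s\tau}{j}\qquad(2\le j\le m).$$
*In particular, $\rho=\Theta(m^{1-\epsilon})$.*

*Proof.* Define $y_m,\dots,y_2$ by $y_j=s\sum_{i=j}^m y_i/i+2s/j$. These numbers are well defined and positive because $s<2$. Put $y_1=y_2$. Subtracting consecutive equations gives
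$$\Big(1-\frac sj\Big)y_j=y_{j+1}+\frac{2s}{j(j+1)}\quad(2\le j<m),\qquad \Big(1-\frac sm\Big)y_m=\frac{2s}m.$$
Let $P_j=\prod_{i=2}^{j-1}(1-s/i)=\Theta(j^{-s})$. For $j\ge2$,
$$\frac{y_j}{P_j}=\frac{2s}{mP_{m+1}}+\sum_{i=j}^{m-1}\frac{2s}{i(i+1)P_{i+1}}=\Theta(m^{\epsilon}).$$
Take $\tau=1/\sum_jy_j$ and $g_j=\tau y_j$. Since $y_2\ge s$, we have $\tau\le1$. □

**Theorem 1.** *For all $K,N\ge1$, every $K$-pool scheduler of speed $1+\epsilon$ has an instance on which it never has more than $N$ pending jobs and*
$$\mathcal F=\Omega(N^{e_K})\cdot\mathrm{OPT}.$$
*For every $n$, it also has an instance with at most $n$ jobs and ratio $\Omega(n^{(1-\epsilon)/(2K)})$.*

*Proof.* Use Lemma 3, $L=6$ and $\lambda=\lceil27/\tau\rceil=O(m^\epsilon)$. Defer the work of the first batch in every round.

By Lemma 1(ii), a level-$\ell$ round has $S\le3sT_\ell\le6T_\ell$. So its deferred work fits into its rest at speed at most 1. For $j\ge2$, inequality (2) gives
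$$B_j\le s\sum_{i=j}^m\frac{g_iT_\ell}{i}+\frac{2s\tau T_\ell}{j}=g_jT_\ell.$$
Thus the reference schedule never exceeds speed 1. Lemmas 1 and 2 give a ratio of at least $\rho/54=\Omega(m^{1-\epsilon})$.

For a constant $C\ge1$, Lemma 1(i) bounds the number of pending jobs by $C^Km^{1+(K-1)\epsilon}$. Since $K/(1+(K-1)\epsilon)\le1/\epsilon$, this is at most $N$ for
$$m=\big\lfloor C^{-1/\epsilon}N^{1/(1+(K-1)\epsilon)}\big\rfloor.$$
This proves the first claim. For the second, $n_0\le(C'm)^{2K}$ for a constant $C'$, and we take $m=\lfloor n^{1/(2K)}/C'\rfloor$. If either choice gives $m<2$, the claimed bound is a constant and a single job proves it. □

### 4.2 A Matching Algorithm

Given $N$ and $K$, let
$$\lambda=\max\big\{2,\lceil N^{\epsilon/(1+(K-1)\epsilon)}\rceil\big\},\qquad h_i=\lambda^{i-1}.$$
For a parameter $\mu\ge1$, put $R=\mu^{1-\epsilon}$ and
$$\psi(x)=1+x^\epsilon-\epsilon x/R\qquad(1\le x\le\mu).$$
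Extend $\psi$ continuously by constants on $[0,1]$ and $[\mu,\infty)$. It is non-decreasing, and $\psi(x)\le2x$ for $x\ge1$.

The ratio $\psi(\mu)/\psi(1)$ is continuous in $\mu$, equals 1 at $\mu=1$, and tends to infinity. Choose $\mu$ so that $\psi(\mu)=\lambda\psi(1)$. From $2-\epsilon\le\psi(1)\le2$ and $\psi(\mu)=1+(1-\epsilon)\mu^\epsilon$ we get
$$\lambda\le\mu^\epsilon\le\frac{2\lambda}{1-\epsilon}. \tag{3}$$
Consequently $\mu h_K\ge N$ and $R=O(N^{e_K})$.

**Algorithm.** Pool $i<K$ has capacity $c_i=\lceil\mu h_i\rceil+h_{i+1}\le3\mu h_i$. Pool $K$ has unlimited capacity. The non-empty pools are always $1,\dots,d$, and pool $i$ holds $k_i$ jobs.

- An arriving job enters pool $d$. If that pool is full or $d=0$, it enters pool $d+1$.
- The whole machine serves pool $d$ if $k_d\ge h_d$, and pool $d-1$ otherwise.
- Whenever $d\ge2$ and $k_{d-1}+k_d\le c_{d-1}$, pool $d$ is merged into pool $d-1$.

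Every pool $i<d$ satisfies $k_i\ge\mu h_i$. Indeed, it is full when pool $i+1$ is opened. Afterwards it loses jobs only while $d=i+1$ and $k_d<h_d$. In that situation, either a merge occurs or $k_i>c_i-h_{i+1}$.

**Theorem 2.** *At speed $1+\epsilon$, the algorithm has flow-time $O(N^{e_K})\cdot\mathrm{OPT}$ on every instance on which it has at most $N$ pending jobs at all times.*

*Proof.* Order the jobs of each pool by arrival. Give the $k$-th job of pool $i$ the *price* $h_i\psi(k/h_i)$. Writing $\pi_j$ for the price of job $j$, define
$$\Phi=\sum_{j\text{ pending}}\pi_j\max\{q_j-q_j^*,0\}.$$
Arrivals leave $\Phi$ unchanged, and completions raise no price. Merges raise no price either, since $h_i\psi(\mu)=h_{i+1}\psi(1)$.

Suppose that pool $i$ is being served. Put $x=k_i/h_i\ge1$ and $\bar x=\min\{x,\mu\}$. The largest price is $h_i\psi(x)$. This is clear for $i=d$. For $i=d-1$ we have $x\ge\mu$, and each job of pool $d$ has price $h_d\psi(1)=h_i\psi(x)$. So the optimum raises $\Phi$ at rate at most $h_i\psi(x)$.

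The prices in pool $i$ sum to at least $h_i^2\int_0^x\psi$, and each is at most $2k_i$. Every job of this pool that the optimum has finished lowers $\Phi$ at rate $s\pi_j/k_i$. Hence
$$\Phi'\le4N^*(t)-h_iD(x),\qquad\text{where}\quad D(x)=\frac sx\int_0^x\psi(y)\,dy-\psi(x).$$
On $[0,\mu]$ we have $\psi(y)\ge1+y^\epsilon-\epsilon y/R$. For $1\le x\le\mu$, integration gives
$$D(x)\ge\epsilon+\frac{\epsilon(1-\epsilon)}{2}\cdot\frac xR.$$
For $x>\mu$ we have $D(x)\ge D(\mu)$, because $\psi$ is constant there and its running average is non-decreasing. Thus $D(x)=\Omega((R+\bar x)/R)$.

It remains to count the pending jobs. By (3), the pools below $i$ hold at most $6\mu h_i/\lambda=O(Rh_i)$ jobs. Pool $i$ holds at most $3\bar xh_i$ jobs, where for $i=K$ we use $N\le\mu h_K$. If pool $i+1$ is non-empty, it holds fewer than $\lambda h_i\le\mu h_i=\bar xh_i$ jobs. Therefore $N(t)=O(h_i(R+\bar x))$, and
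$$\Phi'\le4N^*(t)-\Omega(N(t)/R).$$
Since $\Phi$ starts at 0 and is non-negative, integration gives $\mathcal F=O(R)\cdot\mathrm{OPT}$. □

**Corollary 1.** *At any fixed speed in $(1,2)$, a constant ratio on instances with at most $n$ jobs is achievable by a $K$-pool scheduler if and only if $K=\Omega(\log n)$.*

*Proof.* Apply Theorem 1, and Theorem 2 with $N=n$, noting that $e_K\le1/(\epsilon K)$. □

## 5 Weighted Flow-Time Plus Energy

**The Problem.** Both the scheduler and the optimum choose their speeds. They pay weighted flow-time plus the energy $\int s(t)^\alpha dt$, where $\alpha>1$. We write $\gamma=2-1/\alpha$. Note that $\gamma^\alpha\sim2^\alpha/\sqrt e$ as $\alpha\to\infty$.

### 5.1 Lower Bound

The works $S_i$ are now arbitrary, because the scheduler controls its speed. We handle all choices at once by an inequality of Hardy type, proved by the classical summation by parts [8].

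**Lemma 4.** *Let $b=\lceil2\alpha\rceil$ and $m>b$. There are $g_j=\Theta(j^{-2})$ with sum 1, with constants depending only on $\alpha$, such that for all $S_1,\dots,S_m\ge0$,*
$$\sum_{j>b}g_j^{1-\alpha}\Big(\sum_{i=j}^m\frac{S_i}i\Big)^\alpha\le\gamma^{-\alpha}\sum_{j>b}g_j^{1-\alpha}S_j^\alpha.$$

*Proof.* Let $\kappa_j=1$ for $j\le b+1$, and let $\kappa_j=\kappa_{j-1}(j-1)/(j+1-2\alpha)$ for larger $j$. Then $\kappa_j=\Theta(j^{2\alpha-2})$, and
$$j\kappa_j-(j-1)\kappa_{j-1}=(2\alpha-1)\kappa_j\qquad(j>b+1).$$
Take $g_j$ proportional to $\kappa_j^{-1/(\alpha-1)}$.

Put $H_j=\sum_{i=j}^mS_i/i$ and $H_{m+1}=0$. Since $S_j=j(H_j-H_{j+1})$, convexity gives $S_jH_j^{\alpha-1}\ge\frac j\alpha(H_j^\alpha-H_{j+1}^\alpha)$. Summing by parts, and using $b+1\ge2\alpha-1$ for the first term, we obtain
$$\sum_{j>b}\kappa_jS_jH_j^{\alpha-1}\ge\gamma\sum_{j>b}\kappa_jH_j^\alpha.$$
By Hölder's inequality, the left side is at most
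$$\Big(\sum_{j>b}\kappa_jS_j^\alpha\Big)^{1/\alpha}\Big(\sum_{j>b}\kappa_jH_j^\alpha\Big)^{1-1/\alpha}.$$
The claim follows. □

**Theorem 3.** *For every $\alpha>1$ and every finite $K$, each $K$-pool scheduler has competitive ratio at least $(2-1/\alpha)^\alpha$ for flow-time plus energy, even with unit weights.*

*Proof.* Fix $0<\eta\le1$ and $L\ge1$. Use the $g_j$ of Lemma 4, $\tau=\frac\eta2\min_jg_j$, and any admissible $\lambda$. Defer the first $b$ batches of every round.

Consider a round $A$ of level $\ell$, and write $T=T_\ell$. Let $s_A(t)$ be the total rate that the scheduler gives to its group, and let $E_A=\int s_A(t)^\alpha dt$. The groups present at any time are disjoint. Hence $\sum_AE_A$ is at most the scheduler's energy $E$.

By Lemma 1(ii), stage $i$ lasts at most $(1+\eta)g_iT$, and all stages together last at most $3T$. Convexity gives
$$E_A\ge\sum_i\frac{S_i^\alpha}{((1+\eta)g_iT)^{\alpha-1}}\qquad\text{and}\qquad E_A\ge\frac{S^\alpha}{(3T)^{\alpha-1}}. \tag{4}$$
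By (2), (4) and Lemma 4, the reference schedule spends energy at most
$$\sum_{j>b}\frac{B_j^\alpha}{(g_jT)^{\alpha-1}}+\frac{S^\alpha}{(LT)^{\alpha-1}}\le\theta E_A \tag{5}$$
on this round, where $\theta=(1+\eta)^{\alpha-1}\gamma^{-\alpha}+(3/L)^{\alpha-1}$. Lemmas 1 and 2 now yield
$$\mathrm{OPT}\le\theta E+\frac{3(b+1)(L+3)}{\rho}\,\mathcal F.$$
Since $\rho=\Theta(\log m)$, for large $m$ we have $\mathrm{OPT}\le\theta(E+\mathcal F)$. Finally, $\theta\to\gamma^{-\alpha}$ as $\eta\to0$ and $L\to\infty$. □

### 5.2 A Memoryless Algorithm

**Algorithm.** Let $W$ be the total weight of the pending jobs. Run at speed $s=\gamma(W/\alpha)^{1/\alpha}$, and process each pending job $j$ at rate $sw_j/W$, where $w_j$ is its weight. This is the algorithm of [11, Section 4.1] with a different speed constant.

**Theorem 4.** *For every $\alpha>1$, the algorithm is $\big((2-1/\alpha)^\alpha+\alpha\big)$-competitive for weighted flow-time plus energy.*

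*Proof.* Let $c=\gamma^\alpha+\alpha$. The algorithm pays at rate $W+s^\alpha=cW/\alpha$. Put $z_j=\max\{q_j-q_j^*,0\}/w_j$, with $z_j=0$ before the release of $j$.

For an ordering of all jobs, let $V_j$ be the total weight of $j$ and its predecessors. Define
$$\Phi=\frac{c\,\alpha^{1/\alpha}}{\gamma}\ \min_{\text{orderings}}\ \sum_jz_j\big(V_j^\gamma-(V_j-w_j)^\gamma\big).$$
Since $v\mapsto v^\gamma$ is convex, exchanging neighbours shows that ordering by non-increasing $z_j$ attains the minimum. The function $\Phi$ is absolutely continuous, non-negative and initially zero. At almost every time, its derivative equals that of the minimizing expression, and $z_j'=0$ whenever $z_j=0$. In particular, $\Phi'=0$ almost everywhere when $W=0$.

Suppose that $W>0$, and let $V$ be the total weight of the jobs with $z_j>0$. A pending job with $z_j=0$ is also pending in the optimum, so $W-V\le W^*$.

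If $z_j>0$, then $z_j'=x_j^*/w_j-s/W$, where $x_j^*$ is the rate of $j$ in the optimum. The coefficients $V_j^\gamma-(V_j-w_j)^\gamma$ of these jobs sum to $V^\gamma$, and each is at most $\gamma V^{\gamma-1}w_j$. Hence
$$\frac{\Phi'}c\le\alpha^{1/\alpha}V^{1-1/\alpha}s^*-W(V/W)^\gamma.$$
By Young's inequality, the first term is at most $(s^*)^\alpha+(\gamma-1)V$. By convexity, $W(V/W)^\gamma\ge\gamma V-(\gamma-1)W$. As $1/\alpha+\gamma-1=1$, we get
$$\frac W\alpha+\frac{\Phi'}c\le(s^*)^\alpha+W-V\le(s^*)^\alpha+W^*.$$
Multiply by $c$ and integrate. □

## 6 Schedulers That Split Pools

**The Problem.** A *splitting* $K$-pool scheduler may also request that one job be moved from a given pool to another. It makes finitely many requests in bounded time. It cannot identify jobs within a pool: it observes only the arrival times, and the time and pool of each completion. The adversary chooses which job moves, and the competitive ratio is the worst case over these choices.

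**Modified Strategy.** Take $h=\lambda$ and $h_0=1$, and for now answer requests arbitrarily. A group may now occupy several pools. In Step 3, let $X_\ell$ be the set of pools that hold at least $h_{\ell-1}$ jobs of $G_\ell\cup\dots\cup G_{d+1}$. Then
$$X_1\supseteq\dots\supseteq X_{d+1}\ne\emptyset.$$
If all inclusions are strict, then $d+1\le K$ and we apply case (b).

Otherwise $X_\ell=X_{\ell+1}$ for some $\ell\le d$. We apply case (a) at this level, choosing the new batch $i$ as follows. Let $n_a$ be the number of jobs of $G_\ell$ in pool $a$, so that $\sum_an_a=(i-1)h_\ell$. Take $v_a$ jobs of $G_{\ell+1}\cup\dots\cup G_{d+1}$ from pool $a$, where
$$\sum_av_a=h_\ell,\qquad v_a\ge\Big\lfloor \frac{n_a}{i-1}\Big\rfloor\ \text{ for }a\in X_\ell,\qquad v_a=0\ \text{ for }a\notin X_\ell.$$
This is possible because each pool of $X_{\ell+1}$ offers at least $h_\ell$ such jobs. The differences $v_a-n_a/(i-1)$ sum to zero, and each exceeds $-h_{\ell-1}$. Therefore
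$$\Big|v_a-\frac{n_a+v_a}{i}\Big|\le Kh_{\ell-1}. \tag{6}$$

Lemmas 1 and 2 hold with the same proofs. Only (2) needs a replacement.

**Lemma 5.** *Let $0<\delta<1$ and $\lambda\ge2mK^2/\delta$. The adversary can make its choices, and defer work of at most $h_\ell$ jobs in each level-$\ell$ round, so that in every round*
$$B_j\le\sum_{i=j}^m\frac{S_i}i+m(K+1)\delta S\qquad(j\ge2).$$

*Proof.* At the start of a stage, consider two members of the group that lie in the same pool. The adversary can *exchange their futures* by swapping their roles in all its later choices. A retired job always has exactly $\zeta$ work left at its retirement, so the scheduler observes the same run. The work assigned to batches in other rounds is unchanged. We may therefore treat each round separately.

Suppose that the round has $k$ stages, and process $i=k,k-1,\dots,2$. The *load* of a member at the start of stage $i$ is the work it will still receive in this round, excluding work already deferred. Defer all loads that exceed $\delta S$. Defer also all loads in pools that hold fewer than $Kh_{\ell-1}/\delta$ members.

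This affects at most $2K^2h_{\ell-1}/\delta$ jobs per stage. Subsequent exchanges take place no later in time, so each deferred load stays with a single job. In total, at most $\lambda h_{\ell-1}=h_\ell$ jobs have deferred work.

In each remaining pool $a$, some $v_a$ of the loads have a sum within $\delta S$ of the fraction $v_a/(n_a+v_a)$ of the pool's total. To find them, pass from the $v_a$ smallest loads to the $v_a$ largest by replacing one at a time. Exchange futures so that these loads belong to batch $i$. By (6), the fraction differs from $1/i$ by at most $\delta$.

Let $Y_i$ be the total load after the deferrals, and put $\Delta=(K+1)\delta S$. We have shown that $|B_i-Y_i/i|\le\Delta$. Processing earlier stages does not change $B_i$. Moreover, $Y_k\le S_k$ and $Y_{i-1}\le S_{i-1}+Y_i-B_i$, so
$$\frac{Y_{i-1}}{i-1}\le\frac{S_{i-1}}{i-1}+\frac{Y_i}i+\Delta\qquad(3\le i\le k).$$
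Summing these inequalities proves the lemma. □

**Theorem 5.** *Every splitting $K$-pool scheduler has ratio at least $(2-1/\alpha)^\alpha$ for flow-time plus energy. For total flow-time at fixed speed $1+\epsilon\in(1,2)$, its ratio on instances with at most $n$ jobs is $\Omega(n^{(1-\epsilon)/(10K)}/K)$. In particular, a constant ratio requires $K=\Omega(\log n/\log\log n)$.*

*Proof.* We defer the work specified in Lemma 5 as well as the initial batches deferred before. This increases $b$ in Lemma 2 by one.

For energy, follow the proof of Theorem 3, choosing $\delta$ after $m$, and $\lambda$ last. By Minkowski's inequality and (4), the extra term in Lemma 5 increases the bound on the $\alpha$-th root of the first sum in (5) by at most
$$m(K+1)\delta\Big(3^{\alpha-1}\sum_jg_j^{1-\alpha}\Big)^{1/\alpha}E_A^{1/\alpha}.$$
Its effect on $\theta$ thus vanishes as $\delta\to0$.

For speed $s=1+\epsilon$, take $L=6$ and apply Lemma 3 with the larger speed $s'=(s+2)/2<2$. Lemma 5 gives
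$$B_j\le(s/s')g_jT_\ell+6m(K+1)\delta T_\ell.$$
Since $g_j=\Omega(m^{-2})$, this is at most $g_jT_\ell$ for a suitable $\delta$ with $1/\delta=O(Km^3)$. The ratio is then $\Omega(\rho)=\Omega(m^{(1-\epsilon)/2})$.

We can take $\lambda=O(K^3m^4)$, so $n_0\le(CKm)^{5K}$ for a constant $C$ depending only on $\epsilon$. Choose $m=\lfloor n^{1/(5K)}/(CK)\rfloor$. As before, a single job suffices if $m<2$. □

## 7 Conclusion and Further Directions

Among $K$-pool schedulers with any fixed $K$, EQUI has the best speed threshold, and its memoryless speed-scaled version has the best ratio up to an additive $\alpha$. Scalability begins at a logarithmic number of pools.

Three questions remain. Our adversary adapts to the scheduler's choices, so the lower bounds do not cover randomized schedulers against an oblivious adversary. For splitting schedulers, the number of pools needed is determined only up to a factor of $\log\log n$. Finally, the exact ratio for flow-time plus energy is open within the additive gap $\alpha$, which matters most for small $\alpha$.
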